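\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,parskip}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\normP}[1]{\|#1\|_p}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{The Least Possible Bias of Monte Carlo Estimators for the Schatten $p$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard Monte Carlo estimator for the Schatten $p$-norm of a positive semidefinite matrix is the $p$th root of a trace estimate. With $M$ Gaussian samples, its relative bias can be of order $1/M$. We determine how much of this bias is unavoidable. An average over the orthogonal group $O(M)$, which needs no further matrix-vector products, changes the estimate by a factor $1+O(1/M)$ and lowers the relative bias to $(2+o(1))^M/M!$, uniformly in the matrix, its dimension and $p$. For every integer $p\ge2$, we show that the least worst-case relative bias of an adaptive algorithm using $Q$ products in dimension $n\geq 4Q+2$ is $\exp(-\frac2pQ\log Q+O(Q))$. In particular, it is never zero. We also construct a non-negative, exactly unbiased estimator that exceeds $M$ samples with probability at most $3^M/M!$.
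\end{abstract}

\section{Introduction}\label{sec:intro}
For a symmetric positive semidefinite (SPSD) matrix $A\in\R^{n\times n}$ and $p>1$, the Schatten $p$-norm is $\normP{A}=(\tr A^p)^{1/p}$. Motivated by optimal experimental design, Dudley, Saibaba and Alexanderian~\cite{DSA} studied the matrix-free estimator
\[
X_M=\Big(\frac1M\sum_{j=1}^M w_j^TA^pw_j\Big)^{1/p},
\]
where the $w_j$ are independent standard Gaussian vectors. For integer $p$ it costs $\lceil p/2\rceil M$ matrix-vector products. Because of the root, $X_M$ is biased, and \cite[Proposition 5]{DSA} bounds its relative bias by $(2/M)^{1/2}$. If $A$ has rank one, then $X_M^p$ is a scaled chi-squared variable, and
\[
\Ev X_M/\normP{A}=1-\frac{p-1}{p^2M}+O(M^{-2}).
\]

Bias is the part of the error that remains when independent runs are averaged, as in a parallel computation or a stochastic optimization loop. Is it a defect of $X_M$, or is it forced by the limited access to $A$? The following definition makes this question precise.

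\begin{definition}\label{def:beta}
A $Q$-product estimator chooses vectors $v_1,\dots,v_Q\in\R^n$, possibly adaptively and at random, observes $Av_1,\dots,Av_Q$, and returns a real number $T$. All of its rules are Borel, and $\Ev|T|/\normP{A}$ is bounded over nonzero SPSD matrices. The least relative bias is
\[
\beta_p(Q,n)=\inf_T\ \sup_{A\neq0\ \mathrm{SPSD}}\ \frac{|\Ev T-\normP{A}|}{\normP{A}}.
\]
\end{definition}

\textbf{Related work}.
The estimators of Hutchinson~\cite{Hut} and of Kong and Valiant~\cite{KV}, and Hutch++~\cite{Hpp}, give unbiased estimates of $\tr A^p$ but not of its root. General bias corrections are of two kinds. Jackknife methods of fixed order~\cite{SGO} have a fixed cost and remove finitely many powers of $1/M$. Random truncation methods~\cite{RG,BGP,CCS} remove the bias entirely under regularity conditions, but have unbounded cost and can return negative values. Jacob and Thiery~\cite{JT} conjectured that a non-negative unbiased estimator of $f(\Ev Z)$, valid for every law of $Z\geq0$, exists only when $f$ is a power series with non-negative coefficients. This excludes $x^{1/p}$. Our estimators use the Gaussian structure of the samples, so they fall outside that setting.

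Lower bounds for adaptive matrix-vector algorithms, such as~\cite{BHSW,Chewi,DEM}, concern the error of one run. They do not bound the bias, since an inaccurate estimator can be unbiased. Our lower bound is closer in spirit to the polynomial method of quantum query complexity~\cite{Beals}.

Our upper bound is related to the normal approximation of $\tr(CH)$ for a Haar orthogonal $M\times M$ matrix $H$. For general $C$, Meckes~\cite{Meckes} obtained the optimal rate $1/M$. For $C=I$, Johansson~\cite{Joh} proved an exponential rate, and Courteaut, Johansson and Lambert~\cite{CJL} found the rate $(M!)^{-1/2}$, up to polynomial factors, on each component of $O(M)$. We need a factorial rate when $C^2$ is a random Gram matrix whose underlying spectrum is arbitrary.

\textbf{Our approach and contributions}.
The products that give $X_M$ also give the whole Gram matrix $G_M=(w_i^TA^pw_j)_{i,j\le M}$. We show that $\tr(G_M^{1/2}H)$ is almost exactly normal with variance $\tr A^p$. As in stable sketching~\cite{Indyk}, a fractional absolute moment of such a variable estimates the norm itself. Our results are as follows.
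\begin{enumerate}
\item At the cost of $X_M$, we obtain a non-negative estimator with relative bias at most $(2+o(1))^M/M!$. It always lies within a factor $1\pm\sqrt2/(M-1)$ of $X_M$ (Theorem~\ref{thm:bias}).
\item With a random number of samples, we obtain a non-negative and exactly unbiased estimator whose cost has Poisson-type tails (Theorem~\ref{thm:unbiased}).
\item For every integer $p\ge2$ and all $n\ge4Q+2$, we prove that
\[
\log\frac1{\beta_p(Q,n)}=\frac2p\,Q\log Q+O(Q)\qquad(Q\to\infty),
\]
with a constant depending only on $p$ (Theorem~\ref{thm:minimax}). For even $p$, the first estimator is therefore optimal among all adaptive algorithms, up to a factor $e^{O(M)}$.
\end{enumerate}

\section{Background}\label{sec:background}
We collect the facts that we need on Gaussian samples (Section~\ref{ssec:gauss}) and on zonal polynomials (Section~\ref{ssec:zonal}).

\subsection{Gaussian Samples and Fractional Moments}\label{ssec:gauss}
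Put $\alpha=1/p$ and $B=A^p$, so that $\normP{A}=(\tr B)^\alpha$. For $m\geq1$, let
\[
G_m=(w_i^TBw_j)_{i,j\le m},\qquad X_m=(\tr G_m/m)^\alpha .
\]
The law of $G_m$ is invariant under orthogonal conjugation, and Jensen's inequality gives $\Ev X_m\le\normP{A}$.

Let $g$ denote a standard normal variable. Define $\calI[h]=k_\alpha\int_0^\infty h(\xi)\,\xi^{-1-2\alpha}d\xi$, with $k_\alpha>0$ chosen so that $\calI[1-e^{-\xi^2/2}]=1$. By rescaling $\xi$ and Tonelli's theorem, for $s\ge0$ and any real random variable $S$,
\begin{equation}\label{eq:frac}
\calI[1-e^{-s\xi^2/2}]=s^\alpha,\qquad
\calI[1-\Ev\cos\xi S]=\frac{\Ev|S|^{2\alpha}}{\Ev|g|^{2\alpha}}.
\end{equation}

\subsection{Zonal Polynomials}\label{ssec:zonal}
For a partition $\kappa$ with $\ell(\kappa)$ nonzero parts, write $Z_\kappa=C_\kappa/|\kappa|!$, where $C_\kappa$ is the zonal polynomial. Write $(a)_\kappa=\prod_i(a-\frac{i-1}2)_{\kappa_i}$, a product of rising factorials. The polynomial $Z_\kappa(W)$ is homogeneous of degree $|\kappa|$ and depends only on the nonzero eigenvalues of $W$. It is non-negative if $W$ is SPSD, and it vanishes if $\ell(\kappa)>\operatorname{rank}W$.

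Let $W$ be a symmetric $m\times m$ matrix and let $\ell(\kappa)\le m$. Let $\Pi$ project onto a uniformly random $d$-dimensional subspace of $\R^m$, and let $H$ be Haar distributed on $O(m)$. Then~\cite[Chapter 7]{Muir}
\begin{align}
\textstyle\sum_\kappa Z_\kappa(W)&=e^{\tr W},\label{eq:exp}\\
\Ev Z_\kappa(\Pi W\Pi)&=\frac{(d/2)_\kappa}{(m/2)_\kappa}\,Z_\kappa(W),\label{eq:proj}\\
\Ev Z_\kappa(G_m)&=2^{|\kappa|}(m/2)_\kappa\,Z_\kappa(B),\label{eq:wish}\\
\Ev\, e^{i\xi\tr(W^{1/2}H)}&=\sum_{\ell(\kappa)\le m}\frac{Z_\kappa(-\xi^2W/4)}{(m/2)_\kappa}\qquad(W\text{ SPSD}).\label{eq:james}
\end{align}
Identity \eqref{eq:wish} is usually stated for $m\ge n$. For $m<n$, it follows by applying \eqref{eq:proj} to $G_n$. Identity \eqref{eq:james} is due to James. By comparison with \eqref{eq:exp}, all series below converge absolutely.

Finally, let $\kappa+1^m$ be obtained by adding one to each of $\kappa_1,\dots,\kappa_m$. Then
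\begin{equation}\label{eq:column}
Z_{\kappa+1^m}(W)=\frac{\det W\cdot Z_\kappa(W)}{\prod_{i=1}^m\big(\kappa_i+1+\frac{m-i}2\big)}.
\end{equation}
Indeed, $Z_\kappa=2^{|\kappa|}P_\kappa/\prod_{s\in\kappa}(2a(s)+l(s)+2)$, where $P_\kappa$ is the monic Jack polynomial with parameter $2$ and $a,l$ are arm and leg lengths. Moreover, $P_{\kappa+1^m}=\det\cdot P_\kappa$ in $m$ variables~\cite[Chapters VI and VII]{Mac}. The added boxes have $a=\kappa_i$ and $l=m-i$, which gives \eqref{eq:column}.

\section{Haar-Averaged Estimators and their Analyses}\label{sec:upper}
We define the estimator in Section~\ref{ssec:build} and find an exact formula for the effect of one more sample in Section~\ref{ssec:step}. We bound that effect in Section~\ref{ssec:decay} and draw the conclusions in Sections~\ref{ssec:bias} and~\ref{ssec:unbiased}. Throughout this section, $p>1$ is real, and no constant or $o(1)$ term depends on $p$, $n$ or $A$.

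\subsection{Building the Estimator}\label{ssec:build}
\begin{definition}\label{def:T}
For an SPSD matrix $W\in\R^{m\times m}$ and $H$ Haar distributed on $O(m)$, put
\[
\chi_m(\xi;W)=\Ev\,e^{i\xi\tr(W^{1/2}H)},\qquad
\Phi_m(W)=\frac{\Ev|\tr(W^{1/2}H)|^{2\alpha}}{\Ev|g|^{2\alpha}}.
\]
The Haar-averaged estimator is $T_M=\Phi_M(G_M)$.
\end{definition}

The function $\chi_m$ is real, and $\Phi_m=\calI[1-\chi_m]$. For integer $p$, we compute $y_j=A^{\lfloor p/2\rfloor}w_j$. The entries of $G_M$ are then $y_i^Ty_j$ if $p$ is even and $y_i^TAy_j$ if $p$ is odd. So $T_M$ uses the same products as \cite[Algorithm 1]{DSA}. The average over $H$ does not involve $A$, and replacing it by a sample mean leaves the bias unchanged.

\begin{proposition}[Expansion]\label{prop:expansion}
For all $m\geq1$,
\[
\Ev\chi_m(\xi;G_m)=\sum_{\ell(\kappa)\le m}Z_\kappa(-\xi^2B/2).
\]
If $m\ge\operatorname{rank}A$, this equals $e^{-\xi^2\tr B/2}$, and $\Ev T_m=\normP{A}$.
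\end{proposition}
\begin{proof}
Insert \eqref{eq:wish} into \eqref{eq:james}. If $m\ge\operatorname{rank}A$, the omitted terms of \eqref{eq:exp} vanish. Then apply \eqref{eq:frac}.
\end{proof}

Next we show that $T_M$ is a small correction to $X_M$, using a computation of Meckes.

\begin{proposition}[Distance to $X_M$]\label{prop:close}
For $M\ge2$, we always have $|T_M-X_M|\le\frac{\sqrt2}{M-1}X_M$.
\end{proposition}
\begin{proof}
By homogeneity and invariance, it suffices to consider $\Phi_M(C^2)$ with $C\succeq0$ diagonal and $\tr C^2=M$. Put $S=\tr(CH)$ and $V=\tr((CH)^2)$. By \cite[Section 3, equation (11)]{Meckes} and $\tr C^4\ge M$,
\[
\Ev V=1,\qquad \Ev V^2=\frac{3(M+1)M^2-6\tr C^4}{(M-1)M(M+2)}\le3 .
\]
Let $\partial_{ab}$ be the derivative along $H\mapsto H(e_ae_b^T-e_be_a^T)$. Then $\sum_{a<b}\partial_{ab}^2S=-(M-1)S$ and $\sum_{a<b}(\partial_{ab}S)^2=M-V$. Integration by parts on $O(M)$ gives
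\[
(M-1)\,\Ev[Sf(S)]=\Ev[(M-V)f'(S)].
\]
Taking $f(x)=e^{i\xi x}$, we find that $\chi(\xi)=\Ev e^{i\xi S}$ satisfies $|\chi'+\xi\chi|\le\sqrt2\,\xi/(M-1)$ for $\xi\geq0$. Multiply by $e^{\xi^2/2}$ and integrate to obtain
\[
|\chi(\xi)-e^{-\xi^2/2}|\le\frac{\sqrt2}{M-1}\big(1-e^{-\xi^2/2}\big).
\]
Applying $\calI$ finishes the proof.
\end{proof}

\subsection{The Effect of One More Sample}\label{ssec:step}
Let $W\in\R^{m\times m}$ be SPSD with $m\geq2$. Let $V$ be a uniformly random $m\times(m-1)$ matrix with orthonormal columns, and define
\[
\delta_m(\xi;W)=\chi_m(\xi;W)-\Ev\chi_{m-1}(\xi;V^TWV),\qquad
D_m(W)=\Phi_m(W)-\Ev\Phi_{m-1}(V^TWV).
\]
Thus $D_m=-\calI[\delta_m]$. Since $V^TG_mV$ has the law of $G_{m-1}$,
\begin{equation}\label{eq:telescope}
\Ev D_m(G_m)=\Ev T_m-\Ev T_{m-1}.
\end{equation}

\begin{proposition}[Increment formula]\label{prop:increment}
Let $z$ consist of the first $m$ coordinates of a uniformly random unit vector in $\R^{m+2}$, and put $Y=W^{1/2}(I-zz^T)W^{1/2}$. Then
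\[
\delta_m(\xi;W)=\frac{(-\xi^2)^m\det W}{m!\,(m+1)!}\ \Ev\chi_{m+3}(\xi;Y\oplus0_3).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:proj}, $\Ev\chi_{m-1}(\xi;V^TWV)$ is the part of the series \eqref{eq:james} with $\ell(\kappa)\le m-1$. So $\delta_m$ is the sum of the terms indexed by $\kappa+1^m$, where $\ell(\kappa)\le m$. Directly from the definition of $(a)_\kappa$,
\[
\big(\tfrac m2\big)_{\kappa+1^m}=\frac{m!}{2^m}\big(\tfrac{m+2}2\big)_\kappa,\qquad
\prod_{i=1}^m\big(\kappa_i+1+\tfrac{m-i}2\big)=\frac{(m+1)!}{2^m}\,\frac{(\frac{m+3}2)_\kappa}{(\frac{m+1}2)_\kappa}.
\]
Together with \eqref{eq:column}, these give
\[
\delta_m(\xi;W)=\frac{(-\xi^2)^m\det W}{m!\,(m+1)!}\sum_{\ell(\kappa)\le m}
\frac{(\frac{m+1}2)_\kappa}{(\frac{m+2}2)_\kappa}\cdot\frac{Z_\kappa(-\xi^2W/4)}{(\frac{m+3}2)_\kappa}.
\]
Apply \eqref{eq:proj} to $W\oplus0_2$ and a random hyperplane in $\R^{m+2}$. This shows that $\Ev Z_\kappa(Y)=Z_\kappa(W)\,(\frac{m+1}2)_\kappa/(\frac{m+2}2)_\kappa$. The claim now follows from \eqref{eq:james} in dimension $m+3$.
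\end{proof}

\subsection{Decay of the Characteristic Function}\label{ssec:decay}
To use Proposition~\ref{prop:increment}, we need $\chi_{m+3}$ to decay in every eigenvalue at once, however the eigenvalues are spread. We obtain this by moving the Haar integral onto a complex contour. The idea parallels Johansson's change of variables for eigenvalue integrals~\cite{Joh,CJL}, but here it is carried out on the group itself.

For $H$ Haar distributed on $O(N)$, put
\[
d_j=1-(H^2)_{jj}=\tfrac12\|(H-H^T)e_j\|^2\in[0,2],\qquad
\Theta=\prod_{j=1}^N e^{|1-d_j|}\max\{1,d_j^{-1}\}.
\]

\begin{proposition}[Negative moments]\label{prop:theta}
For each fixed $\gamma>0$, we have $\Ev\Theta^\gamma=e^{o(N)}$.
\end{proposition}
\begin{proof}
We take $N$ large, and constants may depend on $\gamma$.

\paragraph{A crude bound} We claim that for every $J\subset\{1,\dots,N\}$,
\begin{equation}\label{eq:crude}
\Ev\prod_{j\in J}d_j^{-\gamma}\le C^{|J|}.
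\end{equation}
By H\"older's inequality with five factors, it suffices to prove this for all $\gamma$ when $r=|J|\le N/4$. By symmetry, let $J=\{1,\dots,r\}$. For $j\le r$, let $h_j$ and $k_j$ be the last $N-r$ entries of the $j$th column and the $j$th row of $H$.

Replace $H$ by $(I_r\oplus R)H$, where $R$ is an independent Haar matrix in $O(N-r)$. The law is unchanged, and now $2d_j\ge\|Rh_j-k_j\|^2$. Condition on $H$ and on $Rh_1,\dots,Rh_{j-1}$. Then $Rh_j$ is uniform on a sphere in an affine space of dimension greater than $N/2$. The radius $\rho_j$ of this sphere is the distance from $h_j$ to the span of $h_1,\dots,h_{j-1}$.

Projecting $k_j$ onto that affine space only decreases the distance. For large $N$, the function $\|x\|^{-2\gamma}$ is superharmonic in its dimension. So the spherical mean of $\|x-k\|^{-2\gamma}$ is a radial superharmonic function of $k$, and is at most its value $\rho_j^{-2\gamma}$ at the center. Hence
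\[
\Ev\prod_{j\le r}d_j^{-\gamma}\le2^{\gamma r}\,\Ev\prod_{j\le r}\rho_j^{-2\gamma}.
\]
The product $\prod_j\rho_j^2$ is the Gram determinant of $h_1,\dots,h_r$. It has Wilks' distribution, that of a product of independent $\mathrm{Beta}(\frac{N-r-j+1}2,\frac r2)$ variables~\cite[Section 10.5]{Muir}. The first parameters exceed $N/4$ and the second is at most $N/8$. Each factor therefore has a bounded moment of order $-\gamma$, which proves \eqref{eq:crude}.

\paragraph{Concentration} The function $F(H)=(\sum_j(H^2)_{jj}^2)^{1/2}$ is $2$-Lipschitz in the Frobenius norm. Sign symmetry gives $\Ev(H^2)_{11}^2=\sum_k\Ev H_{1k}^2H_{k1}^2\le3/N$, so $\Ev F^2\le3$. On either component of $O(N)$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-cNt^2}$~\cite[Chapter 5]{MeckesBook}. Thus $\mP(F>N^{1/4})\le e^{-c'N^{3/2}}$. Since \eqref{eq:crude} gives $\Ev\Theta^{2\gamma}\le C^N$, the Cauchy--Schwarz inequality shows that this event contributes $o(1)$ to $\Ev\Theta^\gamma$.

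If $F\le N^{1/4}$, then $\sum_j|1-d_j|\le N^{3/4}$, and the set $J=\{j:d_j<1/2\}$ has at most $4\sqrt N$ elements. For $j\notin J$, we have $\max\{1,d_j^{-1}\}\le e^{2|1-d_j|}$. Therefore $\Theta\le e^{3N^{3/4}}\prod_{j\in J}d_j^{-1}$. Summing \eqref{eq:crude} over the at most $(N+1)^{4\sqrt N}$ possible sets $J$ gives $\Ev\Theta^\gamma\le\exp(O(N^{3/4}))$.
\end{proof}

\begin{proposition}[Decay]\label{prop:decay}
Let $Y\in\R^{N\times N}$ have eigenvalues $y_1\ge\dots\ge y_N\ge0$, and put $u_j=\xi^2y_j/N$. Uniformly in the SPSD matrix $Y$ and in $\xi\in\R$,
\[
|\chi_N(\xi;Y)|\,(1+u_1)^2\prod_{j=1}^{N-4}u_j\le\big(2/e+o(1)\big)^N .
\]
\end{proposition}
\begin{proof}
We may assume that $Y$ is diagonal, $\xi\ge0$ and $N$ is large.

\paragraph{Changing the contour} For $-1<r<1$, the map $\mu_r(H)=(H+rI)(I+rH)^{-1}$ is a diffeomorphism of $O(N)$ with inverse $\mu_{-r}$. Put $L=(I+rH)^{-1}$. If $dH=HK$ with $K$ skew-symmetric, then $\mu_r^{-1}d\mu_r=(1-r^2)L^TKL$, where $\mu_r^{-1}$ denotes the matrix inverse. The map $K\mapsto L^TKL$ has determinant $(\det L)^{N-1}$ on skew-symmetric matrices. So the Jacobian is the classical Poisson kernel (compare~\cite{Hua})
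\[
J_r(H)=(1-r^2)^{N(N-1)/2}\det(I+rH)^{-(N-1)},
\]
and
\begin{equation}\label{eq:contour}
\chi_N(\xi;Y)=\Ev\big[J_r(H)\exp\big(i\xi\tr(Y^{1/2}\mu_r(H))\big)\big].
\end{equation}
The right side is holomorphic in the disc $|r|<1$, so \eqref{eq:contour} holds throughout that disc. We take $r=is$ with $s=\sqrt{2/N}$.

\paragraph{The Jacobian} We have $|\det(I+isH)|^2=\det(I+s^2H^2)$, and the logarithm of this determinant is $(2/N)\tr H^2+O(1/N)$. Since $\tr H^2=\sum_j(1-d_j)$,
\begin{equation}\label{eq:jac}
|J_{is}(H)|\le Ce^{N}\exp\Big(\sum_j|1-d_j|\Big).
\end{equation}

\paragraph{The exponential} The entrywise imaginary part of $\mu_{is}(H)$ is $s(I-H^2)(I+s^2H^2)^{-1}$. For $|\zeta|=1$,
\[
\operatorname{Re}\frac{1-\zeta}{1+s^2\zeta}=\frac{(1-s^2)(1-\operatorname{Re}\zeta)}{|1+s^2\zeta|^2}\ge\theta\,(1-\operatorname{Re}\zeta),
\qquad\theta=\frac{1-s^2}{(1+s^2)^2}.
\]
Apply this to the eigenvalues of the orthogonal matrix $H^2$. It follows that the $j$th diagonal entry of the imaginary part is at least $s\theta d_j$. So the exponential in \eqref{eq:contour} has modulus at most $\prod_j\exp(-\theta d_j\sqrt{2u_j})$. For $u\ge0$ and $0<d\le2$,
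\[
u\,e^{-\theta d\sqrt{2u}}\le\frac{2}{e^2\theta^2d^2},\qquad
(1+u)^2u\,e^{-\theta d\sqrt{2u}}\le\frac{C}{d^6}.
\]
Use the second inequality for $j=1$ and the first for $2\le j\le N-4$, and bound the other factors by one. Since $\theta^{-2N}=O(1)$, combining with \eqref{eq:jac} bounds the quantity in the statement by $C(2/e)^N\,\Ev\Theta^6$. Proposition~\ref{prop:theta} completes the proof.
\end{proof}

\subsection{Bias of $T_M$}\label{ssec:bias}
\begin{proposition}[Increment bound]\label{prop:bound}
There is a sequence $b_m=(2+o(1))^m/m!$ such that, for all large $m$ and all SPSD $W\in\R^{m\times m}$,
\begin{equation}\label{eq:delta}
|\delta_m(\xi;W)|\le b_m\frac{u}{(1+u)^2},\qquad u=\frac{\xi^2\|W\|_{\mathrm{op}}}{m+3},
\end{equation}
and
\begin{equation}\label{eq:D}
|D_m(W)|\le2b_m(\tr W/m)^\alpha .
\end{equation}
\end{proposition}
\begin{proof}
Let $W=\operatorname{diag}(x_1,\dots,x_m)$ with decreasing entries, and let $N=m+3$. Take $Y$ from Proposition~\ref{prop:increment}, and define $y_j$ and $u_j$ from $Y\oplus0_3$. Interlacing gives $y_j\ge x_{j+1}$, and also $y_1\ge Y_{11}=x_1(1-z_1^2)$. Therefore
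\[
\xi^{2m}\det W\le N^m\,u\prod_{j=1}^{N-4}u_j,\qquad 1+u\le\frac{1+u_1}{1-z_1^2}.
\]
Propositions~\ref{prop:increment} and~\ref{prop:decay} now give
\[
(1+u)^2|\delta_m(\xi;W)|\le u\,\frac{N^m\,(2/e+o(1))^N}{m!\,(m+1)!}\ \Ev(1-z_1^2)^{-2}.
\]
The last expectation is bounded, because $1-z_1^2$ is $\mathrm{Beta}(\frac{m+1}2,\frac12)$. Also $N^m/(m+1)!=e^{m+o(m)}$. This proves \eqref{eq:delta}. For \eqref{eq:D}, note that
\[
\frac u{(1+u)^2}\le2(1-e^{-u/2})\le2\big(1-e^{-\xi^2\tr W/(2m)}\big),
\]
and apply $\calI$.
\end{proof}

\begin{theorem}[Factorially small bias]\label{thm:bias}
There are an absolute constant $M_0$ and a sequence $\eta_M=(2+o(1))^M/M!$ such that the following hold for all $M\ge M_0$, all $p>1$ and all SPSD matrices $A$ of any size.
\begin{enumerate}
\item (Bias): $|\Ev T_M-\normP{A}|\le\eta_M\normP{A}$.
\item (Distribution): If $H$ is Haar distributed on $O(M)$ and independent of $G_M$, then the law of $\tr(G_M^{1/2}H)$ is within total variation distance $\eta_M$ of $\mathcal N(0,\tr A^p)$.
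\item (Accuracy): $T_M\ge0$ and $|T_M-X_M|\le\frac{\sqrt2}{M-1}X_M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\eta_M=\sum_{m>M}m^2b_m$, which has the stated form. By \eqref{eq:telescope} and \eqref{eq:D},
\[
|\Ev T_m-\Ev T_{m-1}|\le2b_m\Ev X_m\le2b_m\normP{A}.
\]
Sum over $m>M$. Since $\Ev T_m=\normP{A}$ for $m\ge n$, the first statement follows.

For $W\ne0$, the function $\delta_m(\cdot\,;W)$ is the Fourier transform of a signed measure supported in $|x|\le m\|W\|_{\mathrm{op}}^{1/2}$. By \eqref{eq:delta} and Fourier inversion, this measure has a density bounded by $\frac14b_m((m+3)/\|W\|_{\mathrm{op}})^{1/2}$. Its total variation is therefore at most $m^2b_m$. Averaging over $W=G_m$ shows that the laws for $m-1$ and $m$ samples are within $m^2b_m$ of each other. The law for $m\ge n$ is exactly normal by Proposition~\ref{prop:expansion}, which gives the second statement. The third is Proposition~\ref{prop:close}.
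\end{proof}

\begin{remark}[Non-integer $p$]
Only the semidefiniteness of $B$ was used. We may thus take $B=\psi(A)^2$, where $\psi$ is the Chebyshev approximation to $x^{p/2}$ from \cite[Section 4]{DSA}. The matrix $G_M$ is then the Gram matrix of the vectors $\psi(A)w_j$ computed there. The sampling term $(2/M)^{1/2}$ in the bias bound of \cite[Theorem 2]{DSA} is replaced by $\eta_M$. The polynomial approximation error is unchanged.
\end{remark}

\begin{remark}[Variance reduction]
Let $P$ be an orthogonal projector independent of the $w_j$. Compute $t=\tr(PB)$ exactly, form $G_M$ from $(I-P)B(I-P)$, and replace $\tr(G_M^{1/2}H)$ by $\sqrt t\,g+\tr(G_M^{1/2}H)$ in Definition~\ref{def:T}. This multiplies every characteristic function by $e^{-t\xi^2/2}$. Since $e^{-a}(1-e^{-b})\le1-e^{-a-b}$, statements 1 and 3 of Theorem~\ref{thm:bias} still hold, with $X_m$ replaced by $(t+\tr G_m/m)^\alpha$. For integer $p$ and the projector of Hutch++~\cite{Hpp}, $O(pM)$ products thus give relative root mean square error $O(1/M)$ together with relative bias at most $\eta_M$.
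\end{remark}

\subsection{An Exactly Unbiased Estimator}\label{ssec:unbiased}
We now apply random truncation~\cite{RG}. The bound \eqref{eq:D} holds for every realization of $G_m$, and this is what preserves the sign.

Independently of the $w_j$, draw an integer $L\ge M$ with probabilities $\pi_m=3^m/m!$ for $m>M$ and $\pi_M=1-\sum_{m>M}\pi_m$. Put $q_m=\mP(L<m)$, and define
\[
U_M=T_L+\frac{q_L}{\pi_L}\,D_L(G_L).
\]
This estimator uses $L$ samples, and it equals $T_M$ when $L=M$.

\begin{theorem}[Unbiased estimator]\label{thm:unbiased}
There is an absolute constant $M_1$ such that the following hold for all $M\ge M_1$, all $p>1$ and all SPSD matrices $A$.
\begin{enumerate}
\item (Expectation): $\Ev U_M=\normP{A}$.
\item (Accuracy): $|U_M-X_L|\le\frac2{M-1}X_L$. In particular, $U_M\ge0$.
\item (Cost): $\mP(L>m)\le3^m/m!$ for all $m\ge M$.
\end{enumerate}
\end{theorem}
\begin{proof}
The third statement follows by comparison with a geometric series. By \eqref{eq:D},
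\[
\frac{q_m}{\pi_m}|D_m(G_m)|\le(2/3+o(1))^mX_m\le\frac{X_m}{2m}
\]
for large $m$. Together with Proposition~\ref{prop:close}, this proves the second statement.

Put $\Delta_m=\Ev T_m-\Ev T_{m-1}$, which vanishes for $m>n$. Then $\Ev T_L=\Ev T_M+\sum_{m>M}(1-q_m)\Delta_m$. By \eqref{eq:telescope}, the correction term has expectation $\sum_{m>M}q_m\Delta_m$. Hence $\Ev U_M=\Ev T_M+\sum_{m>M}\Delta_m=\normP{A}$.
\end{proof}

\section{The Least Bias for a Fixed Number of Products}\label{sec:lower}
In this section, $p\ge2$ is an integer. We first find a linear relation that the expectations of every $Q$-product estimator must satisfy (Section~\ref{ssec:relation}). We then measure how far the Schatten norm is from satisfying it (Section~\ref{ssec:minimax}).

\subsection{A Linear Relation for Adaptive Estimators}\label{ssec:relation}
\begin{proposition}[Adaptivity]\label{prop:adapt}
Let $\mu^+$ and $\mu^-$ be laws of a random matrix $A\in\R^{n\times n}$. Suppose that, for every fixed $V\in\R^{n\times Q}$, the product $AV$ has the same law under both. Then so does the output of every adaptive algorithm using $Q$ products.
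\end{proposition}
\begin{proof}
Fix the algorithm's randomness and use induction on $Q$. The case $Q=0$ is trivial. The first query $v_1$ is now fixed, so $y=Av_1$ has the same law under both measures. Let $\mu_y^\pm$ be the conditional laws of $A$ given $y$.

For each $V'\in\R^{n\times(Q-1)}$, the joint laws of $(y,AV')$ agree. Hence, for almost every $y$, the laws of $AV'$ under $\mu_y^+$ and $\mu_y^-$ agree simultaneously for all rational $V'$. By continuity of characteristic functions, they agree for all $V'$. For each such $y$, apply the induction hypothesis to the rest of the algorithm.
\end{proof}

Let $m=2Q+1$ and $n\ge2m$. Choose nodes $0\le a_0<\dots<a_m$, with divided difference weights $\omega_r=\prod_{j\ne r}(a_r-a_j)^{-1}$. Recall that $\sum_r\omega_rP(a_r)=0$ for every polynomial $P$ of degree at most $2Q$. Let $\Lambda_r$ be the $n\times n$ diagonal matrix that contains each $a_j$ with $j\neq r$ twice, padded with $n-2m$ zeros. Put $A_r=O\Lambda_rO^T$, with $O$ Haar distributed on $O(n)$.

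\begin{proposition}[Deleting a double eigenvalue]\label{prop:relation}
If $T(A)$ is the output of a $Q$-product estimator on input $A$, then $\sum_{r=0}^m\omega_r\,\Ev T(A_r)=0$.
\end{proposition}
\begin{proof}
Let $\Omega\in\R^{n\times Q}$ be an independent standard Gaussian matrix, and let $\Gamma_r$ be the Gram matrix of the $2Q$ columns of $[\Omega,A_r\Omega]$. For a real symmetric $2Q\times2Q$ matrix $S$, put
\[
P(x)=\det\big(I_Q-2i\,[I_Q,xI_Q]\,S\,[I_Q,xI_Q]^T\big).
\]
This polynomial has degree at most $2Q$ and no real zeros. In an eigenbasis of $A_r$, the rows of $\Omega$ are independent. Each double eigenvalue $x$ thus contributes a factor $1/P(x)$ to the characteristic function of $\Gamma_r$, and
\[
\Ev\,e^{i\tr(S\Gamma_r)}=c\prod_{j\ne r}\frac1{P(a_j)}=\frac{c\,P(a_r)}{\prod_{j=0}^mP(a_j)}.
\]
Here $c$ comes from the padding and does not depend on $r$. It follows that $\sum_r\omega_r\operatorname{Law}(\Gamma_r)=0$.

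The law of $[\Omega,A_r\Omega]$ is invariant under left multiplication by $O(n)$. Given $\Gamma_r$, it is therefore uniform on a single orbit, by a rule that does not depend on $r$. So $\sum_r\omega_r\operatorname{Law}(\Omega,A_r\Omega)=0$. Since $\Omega$ is independent of $A_r$ and has a positive density, we get $\sum_r\omega_r\operatorname{Law}(A_rV)=0$ for almost every $V$. By continuity of characteristic functions, this holds for every $V$.

The positive weights and the negative weights have the same total mass. After normalization, they define two mixtures of the laws of the $A_r$, and Proposition~\ref{prop:adapt} applies to these mixtures. The expectations exist by Definition~\ref{def:beta}.
\end{proof}

\subsection{Matching Bounds}\label{ssec:minimax}
\begin{theorem}[Least bias]\label{thm:minimax}
Let $p\ge2$ be an integer, $Q\ge1$, $n\ge4Q+2$ and $M=\lfloor2Q/p\rfloor$. Then
\[
\beta_p(Q,n)\ge\frac1{4p\,(M+1)^2\,16^Q\,(Q+1)^{M+1}},
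\]
and $\beta_p(Q,n)\le\eta_M$ if $M\ge M_0$. Consequently, for fixed $p$ and uniformly in $n\geq4Q+2$,
\[
\beta_p(Q,n)=\exp\Big(-\frac2p\,Q\log Q+O(Q)\Big).
\]
\end{theorem}
\begin{proof}
We prove the two inequalities. The last statement then follows from Stirling's formula.

\paragraph{The lower bound} Take $a_j=\sin^2(j\pi/2m)$ in Proposition~\ref{prop:relation}. The Chebyshev polynomial of degree $m$ on $[0,1]$ has leading coefficient $2^{2m-1}$, and it equals $\operatorname{sign}\omega_r$ at $a_r$. Hence $\sum_r|\omega_r|=2^{4Q+1}$. Put $\tau=\sum_ja_j^p$, so that $1<\tau\le\sum_ja_j=Q+1$. Then
\[
\normP{A_r}=(2\tau-2a_r^p)^\alpha=(2\tau)^\alpha\Big(1-\sum_{k\ge1}c_k\tau^{-k}a_r^{pk}\Big),
\qquad c_k=\frac\alpha{k!}\prod_{j=1}^{k-1}(j-\alpha)\ge\frac1{2pk^2}.
\]
The sum $\sum_r\omega_ra_r^d$ vanishes for $d<m$. For $d\ge m$, it is the complete symmetric polynomial of degree $d-m$ in the nodes, which is at least one because $a_m=1$. So all terms of the series contribute with the same sign. Keeping only $k=M+1$, for which $pk\ge m$, gives
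\[
\Big|\sum_r\omega_r\normP{A_r}\Big|\ge(2\tau)^\alpha c_{M+1}(Q+1)^{-M-1}.
\]
If $T$ has worst-case relative bias $\beta$, then Proposition~\ref{prop:relation} gives
\[
\Big|\sum_r\omega_r\normP{A_r}\Big|=\Big|\sum_r\omega_r\big(\normP{A_r}-\Ev T(A_r)\big)\Big|\le\beta\,(2\tau)^\alpha\,2^{4Q+1}.
\]
Comparing the two displays proves the lower bound.

\paragraph{The upper bound for even $p$} The estimator $T_M$ uses $pM/2\le Q$ products, and Theorem~\ref{thm:bias} applies.

\paragraph{The upper bound for odd $p$} Now $G_M$ costs $(p+1)M/2$ products, which may exceed $Q$. We reproduce the expectation of $T_M$ with a single Gaussian vector $w$. The vectors $Aw,\dots,A^Qw$ determine $w^TA^jw$ for $j\le2Q$, and hence $w^TB^jw$ for $j\le M$. For a positive definite $S\in\R^{M\times M}$, the polynomial $P_t(x)=\det(I+2txS)$ has degree $M$. So $Q$ products suffice to compute the non-negative quantity
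\[
R_S=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\Big(1-e^{-\frac12w^T(P_t(B)-I)w}\Big)\frac{dt}{t^{1+\alpha}}.
\]
Gaussian integration gives
\[
\Ev\,e^{-\frac12w^T(P_t(B)-I)w}=\det P_t(B)^{-1/2}=\Ev\,e^{-t\tr(SG_M)}.
\]
By Tonelli's theorem, $\Ev R_S=\Ev(\tr SG_M)^\alpha\le(\tr S)^\alpha\normP{A}$.

The functions $W\mapsto(\tr SW)^\alpha$ span a dense subspace of the continuous functions on the compact set $\{W\succeq0:\tr W=1\}$. Indeed, suppose that a signed measure annihilates all of them. Take $S=I+\epsilon E$ and differentiate at $\epsilon=0$. Since $\alpha$ is not an integer, the measure annihilates $(\tr EW)^k$ for every symmetric $E$ and every $k\geq0$. It then annihilates all polynomials, and so it is zero.

The function $\Phi_M$ is continuous and homogeneous of degree $\alpha$. For every $\epsilon>0$, there is thus a finite sum with
\[
\Big|\Phi_M(W)-\sum_i\lambda_i(\tr S_iW)^\alpha\Big|\le\epsilon\,(\tr W/M)^\alpha\qquad\text{for all }W\succeq0 .
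\]
The $Q$-product estimator $\sum_i\lambda_iR_{S_i}$ has relative bias at most $\eta_M+\epsilon$. Let $\epsilon\to0$.
\end{proof}

In particular, an unbiased estimator with a fixed budget needs more than $(n-2)/4$ products. This contrasts with $\tr A^p$, for which $\lceil p/2\rceil$ products suffice. The theorem also limits estimators of random cost.

\begin{remark}[The tail of the cost]
Suppose that $T$ is unbiased and that $\Ev|T|^r\le K^r\normP{A}^r$ for some $r>1$ and all SPSD $A$. Stop the algorithm and return zero if it requests more than $Q$ products. By H\"older's inequality, this creates a relative bias of at most $K\,\mP(\mathrm{cost}>Q)^{1-1/r}$. Hence
\[
\sup_A\mP(\mathrm{cost}>Q)\ge\big(\beta_p(Q,n)/K\big)^{r/(r-1)}.
\]
If all relative moments are bounded uniformly in $n$ and $A$, the supremum over $n$ and $A$ is therefore at least $\exp(-(2/p+o(1))Q\log Q)$. For even $p$, the estimator $U_M$ attains this rate as $Q\to\infty$. Its relative moments are bounded, because $0\le U_M\le2X_L$ and $\Ev X_m^{pr}\le(\tr B)^r\,\Ev|g|^{2r}$.
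\end{remark}

\section{Conclusion}
Nearly all of the bias of the standard estimator can be removed by using the off-diagonal entries of the Gram matrix, which require no additional products. For integer $p$, a bias of order $Q^{-2Q/p}$, up to an exponential factor, remains for every algorithm with a fixed budget $Q\le(n-2)/4$. It disappears if the budget may be exceeded with a factorially small probability.

Some questions remain. Our bounds leave a factor $e^{O(Q)}$ undetermined. The upper bounds are asymptotic: we have not computed $M_0$ or $M_1$, and we have not tested the estimators numerically. For odd $p$, the estimator that attains the optimal exponent can be negative, and we have no useful bound on its variance. The non-negative estimator $T_M$ gives the exponent $2/(p+1)$ in place of $2/p$ in that case. It would be interesting to know whether a non-negative estimator can close this gap.

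\end{document}
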